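# Trading the Variable Horizon for a Switch Counter in Predictive Control of Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the memory needed to control discrete-time switched linear systems under exogenous dwell-time switching, with the state and current mode measured. The variable-horizon model predictive control (MPC) scheme of Zhao et al. (2026) stores both a clock and a switch count. Given a polytopic switching feasible set with contraction factor $\lambda$ and contractive terminal sets, either one is shown to suffice for constraint satisfaction and exponential stability on that set, with unchanged dwell times. The count is needed only modulo $2+\lfloor\ln\gamma/\ln(1/\lambda)\rfloor$, where $\gamma$ measures the size of the feasible sets relative to the terminal sets. For large $\gamma$ and every dwell time of at least three, this number is worst-case optimal up to an absolute factor among continuous laws whose memory is updated from mode labels at switching instants. For laws differentiable at the origin, no finite memory of this kind replaces the clock: three-dimensional plants that a clock stabilizes at dwell time two can require arbitrarily long dwell times.

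## 1. Introduction

A switched system changes its dynamics according to a switching signal. When the environment generates this signal, stability is commonly secured through a minimum dwell time. State and input constraints add a feasibility requirement, for which MPC is a natural tool.

Several approaches combine MPC with exogenous switching. Zhang et al. (2016) and Hernandez Vicente and Trodden (2019) design a controller for each mode and then compute sufficient dwell times. Ong et al. (2016) optimize against all admissible switching sequences. Danielson et al. (2019) characterize constraint satisfaction through switch-robust control invariant sets.

Recently, Zhao et al. (2026) proposed steering the state into a contracted switching feasible set $\lambda^s\Xi$. Their controller stores two quantities. The time since the last switch sets the prediction horizon, and the number $s$ of switches sets the target. This raises a question: *must the horizon vary, or can counting switches replace measuring time, and at what cost?*

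The closest results do not settle it. Under arbitrary switching, Alves Lima et al. (2026) prove that exponential stabilizability with unlimited memory implies stabilizability without memory. Static linear gains are known to be restrictive in that setting (Blanchini et al., 2007). Under a dwell time, Briat (2013) designs clock-dependent gains, and the gains of Lee and Khargonekar (2009) depend on a window of recent time steps, which contains a clock. These designs give no lower bounds for controllers that lack one.

This paper makes three contributions.

i) Given a switching feasible set in the sense of Definition 1, the clock can be removed. A Lipschitz law built from one-step quadratic programs and a finite counter retains the set and the dwell times (Theorem 1). Alternatively, the counter can be removed (Proposition 1).

ii) For every dwell time $\tau\ge3$ and large $\gamma$, the counter size is worst-case optimal up to an absolute factor among continuous controllers with switch-driven memory (Theorem 2). In particular, every continuous memoryless law can fail on a plant that linear gains with a one-bit clock stabilize.

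iii) For controllers with finite switch-driven memory that are differentiable at the origin, the loss in dwell time is unbounded in dimension three (Theorem 3). This class contains standard fixed-horizon MPC with quadratic cost.

*Notation:* $\mathbb Z_{[a,b]}$ denotes the integers from $a$ to $b$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm and its induced matrix norm. The $i$th unit vector is $e_i$, and $[x]_i$ is the $i$th entry of $x$. A polytope is *proper* if it is compact with the origin in its interior. The gauge of a proper polytope $\mathcal S$ is $x\mapsto\min\{r\ge0:x\in r\mathcal S\}$.

Section 2 formulates the problem, and Section 3 constructs the controllers. Sections 4 and 5 prove the lower bounds. Section 6 gives examples and comparisons, and Section 7 concludes.

## 2. Problem Formulation

Consider

$$x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k,\qquad \sigma(k)\in\{1,\dots,M\}.\tag{1}$$

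In mode $m$, the state and input must lie in proper polytopes $\mathbb X_m$ and $\mathbb U_m$. The state and current mode are measured, but future modes are unknown. A signal with switching instants $0=k_0<k_1<\cdots$, possibly finitely many, is *admissible* if $k_{s+1}-k_s\ge\tau_{\sigma(k_s)}$. On $[k_s,k_{s+1})$, the *clock* is $\mathcal D(k)=k-k_s$ and the *switch count* is $s$.

Let $\mathcal P_m(\mathcal S)=\{x\in\mathbb X_m:\exists u\in\mathbb U_m,\ A_mx+B_mu\in\mathcal S\}$.

**Definition 1.** Let $\Xi$ be a proper polytope, $\lambda,\mu\in(0,1)$ and $\gamma\ge1$. For each mode, take a gain $K_m$ and a proper polytope $\mathcal T_m\subseteq\lambda\Xi\cap\mathbb X_m$ such that

$$(A_m+B_mK_m)\mathcal T_m\subseteq\mu\mathcal T_m,\qquad K_m\mathcal T_m\subseteq\mathbb U_m.$$

Take integers $N_m^{\min}\ge0$ and $1\le\Delta N_m\le\tau_m$. Put $N_m=N_m^{\min}+\Delta N_m$, $\mathcal W_0^m=\mathcal T_m$, and

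$$\mathcal W_j^m=\begin{cases}\mathcal P_m(\mathcal W_{j-1}^m)\cap\lambda\Xi,&1\le j\le N_m^{\min},\\ \mathcal P_m(\mathcal W_{j-1}^m),&N_m^{\min}<j\le N_m.\end{cases}$$

Then $\Xi$ is a *switching feasible set with factor $\lambda$ and ratio $\gamma$* if these data can be chosen so that

$$\Xi\subseteq\mathcal W_{N_m}^m,\qquad \lambda\mathcal W_{N_m}^m\subseteq\gamma\mathcal T_m\qquad\text{for all }m.\tag{2}$$

The first inclusion is the fixed-point condition of Algorithm 1 in Zhao et al. (2026), with a contractive terminal set for each mode in place of their common terminal set. The second holds for all large $\gamma$. Since $\mathcal W_0^m\subseteq\mathcal W_1^m$ and $\mathcal P_m$ is monotone, the sets $\mathcal W_j^m$ increase with $j$.

**Definition 2.** A *switch-driven controller with $q$ states* has the form $u_k=\kappa_{\sigma(k),\ell}(x_k)$, with memory $\ell\in\mathbb Z_{[0,q-1]}$. The memory changes only at switching instants, as a fixed function of its old value and the old and new modes. The controller is *locally stabilizing* if, uniformly over admissible signals and initial memory values:

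- **(S1)** For each $\varepsilon>0$ there is $\delta>0$ such that $\|x_0\|\le\delta$ implies $\|x_k\|\le\varepsilon$ for all $k$.
- **(S2)** There is $r_0>0$ such that $\|x_0\|\le r_0$ implies convergence of each trajectory to zero.

This class includes memoryless laws, counters modulo $q$, and records of the last several modes visited. Conditions (S1) and (S2) do not involve the constraints, so the lower bounds below hold with or without them. The objective is to determine how large $q$ must be.

## 3. Persistent Feasibility and Stability

The position of the state in a chain of nested controllable sets determines how many steps it needs to reach a target. This is the basis of minimum-time control (Keerthi and Gilbert, 1987; Mayne and Schroeder, 1997). However, the chains for the different targets $\lambda^s\Xi$ need not be nested in one another. The construction below joins every $q$th chain into a single one, and the counter selects among the $q$ resulting chains.

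### 3.1 A Self-Similar Feedback Law

Set

$$q=2+\left\lfloor\frac{\ln\gamma}{\ln(1/\lambda)}\right\rfloor,\qquad\eta=\lambda^q.\tag{3}$$

Fix a mode and omit its index. Since $\gamma\lambda^{q-1}<1$, there is an integer $I\ge1$ such that $\nu=\eta^{1/I}\ge\max\{\mu,\gamma\lambda^{q-1}\}$. Put $J=N+I$ and

$$\mathcal L_j=\mathcal W_j\quad(0\le j\le N),\qquad \mathcal L_{N+i}=\operatorname{conv}(\mathcal W_N\cup\nu^{-i}\mathcal T)\quad(0\le i\le I).$$

By (2), $\mathcal W_N\subseteq\nu\eta^{-1}\mathcal T$. Hence $\mathcal L_J=\eta^{-1}\mathcal L_0$ and $\mathcal L_{J-1}=\nu\mathcal L_J$. Extend this increasing chain to all $j\in\mathbb Z$ by $\mathcal L_{j+J}=\eta^{-1}\mathcal L_j$.

For $1\le j\le J$, define

$$\mathcal Z_j=\{(x,u):x\in\mathcal L_j,\ Ax+Bu\in\mathcal L_{j-1},\ u\in\mathbb U^{(j)}\},$$

where $\mathbb U^{(j)}=\mathbb U$ for $j\le N$ and $\mathbb U^{(j)}=\eta^{-1}\mathbb U$ otherwise. These polytopes increase with $j$.

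Every $x\in\mathcal L_j$ has an input with $(x,u)\in\mathcal Z_j$. For $j\le N$, this follows from Definition 1. For $j=N+i$, points of $\mathcal W_N$ can be kept in $\mathcal W_N$, the gain $K$ sends $\nu^{-i}\mathcal T$ into $\nu^{1-i}\mathcal T$, and convexity covers the remaining points. Thus the one-step program

$$\Pi_j(x,v)=\arg\min_u\{(u-v)^\top(u-v):(x,u)\in\mathcal Z_j\}$$

is feasible for all $x\in\mathcal L_j$ and all $v$. The minimizer of a strictly convex parametric quadratic program of this form is continuous and piecewise affine, with finitely many pieces (Bemporad et al., 2002). Hence $\Pi_j$ is Lipschitz.

**Algorithm 1** (Evaluation of the feedback $\psi(x)$).

1. If $x=0$, return $0$. Otherwise find $i\in\mathbb Z$ with $y_J=\eta^{-i}x\in\mathcal L_J\setminus\mathcal L_0$.
2. For $j=J,\dots,1$, let $y_{j-1}$ be the Euclidean projection of $y_j$ onto $\mathcal L_{j-1}$.
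3. Set $v_0=Ky_0$ and $v_j=\Pi_j(y_j,v_{j-1})$ for $j=1,\dots,J-1$.
4. Set $\alpha=\max\{0,(V(y_J)-\nu)/(1-\nu)\}$, where $V$ is the gauge of $\mathcal L_J$.
5. Set $v_J=\Pi_J(y_J,(1-\alpha)v_{J-1}+\alpha Ky_J)$ and return $\eta^iv_J$.

**Lemma 1.** *The map $\psi$ is Lipschitz and satisfies:*

*(i) $\psi(\eta x)=\eta\psi(x)$;*

*(ii) $Ax+B\psi(x)\in\mathcal L_{j-1}$ whenever $x\in\mathcal L_j$, $j\in\mathbb Z$;*

*(iii) $\psi(\mathcal W_N)\subseteq\mathbb U$.*

**Proof.** Property (i) follows from Steps 1 and 5. Steps 2–5 define a Lipschitz map $y_J\mapsto v_J$ on all of $\mathcal L_J$.

Suppose $y_J\in\mathcal L_j$ with $1\le j<J$. Then $y_j=\dots=y_J$ and $\alpha=0$. Since the sets $\mathcal Z_j$ increase, the later programs leave $v_j$ unchanged. Hence $(y_J,v_J)\in\mathcal Z_j$, which also holds for $j=J$. Scaling gives (ii). It also gives (iii), because nonzero points of $\mathcal T$ have $i\ge1$ and therefore inputs in $\eta^{i-1}\mathbb U$.

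If $y_J\in\mathcal L_0$, then $(y_J,Ky_J)\in\mathcal Z_1$, so $v_J=Ky_J$. If $y_J\in\partial\mathcal L_J$, then $\alpha=1$ and $(y_J,Ky_J)\in\mathcal Z_J$, so again $v_J=Ky_J$. The scaled pieces of $\psi$ therefore agree on their common boundaries. They have the same Lipschitz constant and tend to zero at the origin, so $\psi$ is Lipschitz. ∎

### 3.2 Removing the Clock or the Counter

**Theorem 1.** *Let $\Xi$ be a switching feasible set with factor $\lambda$ and ratio $\gamma$, and let $q$ be given by (3). The Lipschitz law*

$$u_k=\lambda^s\psi_{\sigma(k)}(\lambda^{-s}x_k)\tag{4}$$

*depends on $s$ only modulo $q$. There are $C>0$ and $\varrho\in(0,1)$ such that $\|x_k\|\le C\varrho^k\|x_0\|$ for all initial states, initial counts and admissible signals. If $x_0\in\Xi$ and the count starts at zero, all constraints are satisfied.*

**Proof.** The first claim follows from Lemma 1(i). Call an integer $h$ a *level* of a mode interval if it is congruent to the current count modulo $q$ and the interval starts in $\lambda^h\Xi$. On that interval, $s$ may be replaced by $h$ in (4). By (2) and Lemma 1(ii), the state after $t$ steps in mode $m$ belongs to

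$$\lambda^h\mathcal L^m_{N_m-t}\subseteq\lambda^h\eta^{\lfloor t/J_m\rfloor}\mathcal W^m_{N_m}.\tag{5}$$

Suppose the interval ends after $D\ge\Delta N_m$ steps, and put $i=\lfloor(D-\Delta N_m)/J_m\rfloor$. Its final state belongs to

$$\lambda^h\eta^i\mathcal W^m_{N_m^{\min}}\subseteq\lambda^{h+1+qi}\Xi.$$

Thus $h+1+qi$ is a level of the next interval.

*Feasibility:* If $x_0\in\Xi$ and the count starts at zero, every interval has a nonnegative level. The constraints follow from (5) and Lemma 1(iii).

*Stability:* Let $\bar J=\max_mJ_m$. Since $D\le2\bar J(i+1)$, the level increases by at least $D/(2\bar J)$. For $x_0\ne0$, let $h_0$ be the largest level of the first interval. Then $x_0\notin\lambda^{h_0+q}\Xi$, so $\lambda^{h_0}$ is at most a fixed multiple of $\|x_0\|$. Now (5) gives the estimate with $\varrho=\lambda^{1/(2\bar J)}$, including on a final infinite interval. ∎

The counter can be removed instead by the standard gauge scaling of set-based controllers (Blanchini, 1999).

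**Proposition 1.** *Under the hypothesis of Theorem 1, let $m=\sigma(k)$, $j=\max\{N_m-\mathcal D(k),0\}$, and let $V_j^m$ be the gauge of $\mathcal W_j^m$. Apply $u=K_mx$ if $j=0$ or $x=0$, and $u=V_j^m(x)\psi_m(x/V_j^m(x))$ otherwise. This law is exponentially stabilizing and satisfies the constraints from every $x_0\in\Xi$.*

**Proof.** For $j\ge1$, Lemma 1 shows that the law sends $r\mathcal W_j^m$ into $r\mathcal W_{j-1}^m$ with inputs in $r\mathbb U_m$. For $j=0$, it sends $r\mathcal T_m$ into $r\mu\mathcal T_m$, again with inputs in $r\mathbb U_m$. An interval of length $D\ge\Delta N_m$ therefore sends $r\Xi$ into $r\lambda\mu^{\max\{D-N_m,0\}}\Xi$. Both claims follow by induction over the intervals. ∎

## 4. Necessary Memory of Continuous Controllers

A controller without a clock cannot tell whether a state was reached at a switch or one step after it. This section builds a plant in which the two situations require different inputs. A nonlinear law could try to keep them apart by perturbing its trajectories slightly. The proof uses continuity to exclude this.

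### 4.1 A Family of Plants

Fix $\lambda\in(0,1)$, a common dwell time $\tau\ge3$, and $H\ge8$. Put $G=H^2$, $\rho=\lambda^{1/\tau}$ and $n=2\tau+2$. The state has coordinates $w_1,\dots,w_\tau,z_0,\dots,z_{\tau+1}$, ordered so that the first eight are

$$(w_1,\ z_1,\ w_{\tau-1},\ z_0,\ z_\tau,\ z_{\tau+1},\ w_\tau,\ z_2).\tag{6}$$

Mode 1 has a scalar input and consists of two weighted delay lines:

$$\begin{aligned}
&w_1^+=\rho u,\qquad w_2^+=\rho G^3w_1,\qquad w_\tau^+=\rho(w_{\tau-1}/G+z_\tau/2),\\
&z_0^+=0,\qquad z_1^+=\rho z_0/G,\qquad z_2^+=\rho Gz_1,\qquad z_{\tau+1}^+=\rho z_\tau/G.
\end{aligned}$$

The remaining coordinates obey $w_i^+=\rho w_{i-1}$ and $z_i^+=\rho z_{i-1}$. After $\tau$ steps with inputs $u_0,\dots,u_{\tau-1}$, the state $x'$ satisfies

$$\begin{aligned}
&w'_{\tau-1}=\rho^{\tau-1}G^3u_1,\qquad w'_\tau=\lambda(G^2u_0+Gz_1/2),\\
&z'_0=\dots=z'_{\tau-1}=0,\qquad z'_\tau=\lambda z_0,\qquad z'_{\tau+1}=\lambda z_1.
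\end{aligned}\tag{7}$$

Each $w'_i$ with $i<\tau$ is a multiple of $u_{\tau-i}$.

Modes 2 and 3 are unactuated, with $A_2=\rho S$ and $A_3=\rho R$. Here $Se_i=e_{i+1}$ for $i<n$ and $Se_n=-e_1$. With $\vartheta=2^{-1/\tau}$, set

$$Re_1=e_1,\qquad Re_2=-\frac{2(1-\vartheta)}He_1+\vartheta e_2,\qquad Re_i=0\quad(i\ge3).$$

Then $\|S\|=\|R\|=1$, the matrix $S$ has order $2n$, and $R^\tau e_2=-e_1/H+e_2/2$. Finally, let $\Xi$ be the unit $\ell_1$ ball, $\mathbb X_m=G^3\Xi$ and $\mathbb U_m=[-1,1]$.

**Lemma 2.** *The set $\Xi$ is a switching feasible set with factor $\lambda$ and ratio $\gamma=H^{12}$. The plant is exponentially stabilized by the law*

$$u=-z_1/(2G)\ \text{ if }\mathcal D(k)=0,\qquad u=0\ \text{ otherwise}.\tag{8}$$

**Proof.** Let $\|\cdot\|_*$ be the weighted $\ell_1$ norm with weight $G^3$ on $w_1$, weight $G$ on $z_1$, and weight one elsewhere. Checking unit vectors gives $\|A_1x\|_*\le\rho\|x\|_*$. In mode 1 under (8), the same check gives $\|x_1\|_*\le\rho G^3\|x_0\|$. By (7),

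$$\|x_\tau\|_*=\lambda(|z_0|+|z_1|)\le\lambda\|x_0\|.$$

Thus (8) steers $\Xi$ into $\mathcal T_1=\{x:\|x\|_*\le\lambda\}$ in $\tau$ steps within the constraints. Take $\mathcal T_2=\mathcal T_3=\lambda\Xi$, $K_m=0$, $\mu=\rho$, $N_m^{\min}=0$ and $\Delta N_m=\tau$. Since $\lambda\mathbb X_m\subseteq G^6\mathcal T_m$, condition (2) holds.

Every completed interval of length $D$ multiplies $\|x\|$ by at most $\rho^D$. Hence $\|x_k\|\le G^3\rho^k\|x_0\|$. ∎

### 4.2 The Lower Bound

A *round* visits modes $1,2,3,2$ in this order. Modes 1 and 3 last $\tau$ steps. Each visit to mode 2 lasts between $\tau$ and $5\tau+3$ steps, which allows every power of $S$.

Let $x'$ be the state at the end of mode 1. For any $i<n$ and any integer $j$, choose the two powers to be $S^{1-i}$ and $S^j$. The round then ends at

$$\chi S^j\Big(\big([x']_i-[x']_{i+1}/H\big)e_1+\tfrac12[x']_{i+1}e_2\Big).\tag{9}$$

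The factor $\chi$ depends only on the durations, and $\chi\ge\rho^{11\tau+6}\ge\lambda^{13}$.

If $[x']_{i+1}=0$, the round can place $\pm\chi[x']_i$ on any coordinate axis and erase everything else. Call this *transferring* the $i$th entry. By (6) and (7), the entries $w'_{\tau-1}$ and $w'_\tau$ can always be transferred. The entry $z'_\tau$ can be transferred whenever the round starts on the $z_0$-axis. These facts hold for all inputs.

Now fix a locally stabilizing switch-driven controller with $q$ states and continuous laws. All rounds visit the same modes, so they all induce the same map on the memory. Choose a cycle of this map, let $p\le q$ be its length, and put $\Gamma=\lambda^{-14p}$.

**Lemma 3.** *Suppose a round starts with a memory value on this cycle and at the state $\xi e$, where $0<\xi\le r_0$ and $e$ is the unit vector of $z_0$ or $z_1$. Then $|w'_{\tau-1}|<\lambda\Gamma\xi$ and $|w'_\tau|<\lambda\Gamma\xi$.*

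**Proof.** Suppose one entry violates its bound. Transfer it to the positive $z_0$-axis, and transfer $z'_\tau$ to that axis in each of the next $p-1$ rounds. In the last of these $p$ rounds, use the axis of $e$ as the destination instead.

Keep the resulting durations fixed. They return the memory to its initial value and induce a continuous map $\Phi$ of the line $\mathbb Re$, with

$$\Phi(\xi)\ge\lambda^{13}\lambda^{14(p-1)}\lambda\Gamma\xi=\xi.$$

Repeat this signal periodically. By (S2), $\Phi$ has no fixed point in $(0,r_0]$. By continuity, $\Phi(t)>t$ throughout that interval. Every orbit starting there increases until it exceeds $r_0$, since otherwise it would contradict (S2). This contradicts (S1). ∎

**Theorem 2.** *Let $\lambda\in(0,1)$, $\tau\ge3$ and $\gamma\ge2^{36}$. The three-mode, single-input plant above with $H=\gamma^{1/12}$ has a switching feasible set with factor $\lambda$ and ratio $\gamma$. It is exponentially stabilized at dwell time $\tau$ by linear gains with a one-bit clock. Every locally stabilizing switch-driven controller with continuous laws has*

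$$q>\frac{\ln\gamma-25}{168\ln(1/\lambda)}.\tag{10}$$

**Proof.** The first two claims are Lemma 2. For (10), it suffices to prove $\Gamma>H/8$, because $p\le q$ and $12\ln8<25$. Suppose instead that $\Gamma\le H/8$.

Write $(v,y)$ for the state with $w_1=v$, $z_1=y$ and all other coordinates zero. Fix a memory value on the cycle, and let $\kappa$ be its law in mode 1. For a round starting at $(v,y)$ with $y>0$, (7) gives

$$r(v,y):=\frac{w'_\tau}{z'_{\tau+1}}=\frac{G^2\kappa(v,y)}y+\frac G2.$$

This function is continuous. Put $\bar y=\rho r_0/G$ and consider $0<y\le\bar y$.

*Step 1: Two curves with different values of $r$.* Lemma 3 on the $z_1$-axis gives

$$r(0,y)<\Gamma<H/2.\tag{11}$$

Next, start on the $z_0$-axis with amplitude $\xi=Gy/\rho\le r_0$. After one step, the state is $(g(y),y)$, where $g(y)=\rho u_0$ depends continuously on $y$. Lemma 3 and (7) give $G^2|u_0|<\Gamma\xi$ and $G^3|u_1|<\rho\Gamma\xi$. The memory has not changed, so $u_1=\kappa(g(y),y)$. Therefore

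$$|g(y)|<\Gamma y/G<y/H,\qquad G^2|\kappa(g(y),y)|<\Gamma y.$$

The controller applies this same input when a round *starts* at $(g(y),y)$. Hence

$$r(g(y),y)>G/2-\Gamma>2H.\tag{12}$$

*Step 2: Stretching a path.* A *crossing* is a continuous path in the cone $\{y>0,\ |v|\le y/H\}$ that joins its two boundary rays. Consider a crossing with $y\le\bar y$ throughout. Both $v$ and $v-g(y)$ change sign along it, so it meets both curves of Step 1. By (11) and (12), it has a subpath on which $r$ stays in $[H/2,2H]$ and attains both endpoints.

Apply the round (9) with $i=6$ and $j=0$. It maps this subpath according to

$$(v,y)\longmapsto(\hat v,\hat y)=\chi\lambda y\,\big(1-r/H,\ r/2\big).$$

Thus $\hat y\ge\lambda^{14}Hy/4\ge2y$, since $\lambda^{14}\ge1/\Gamma\ge8/H$. Moreover, $\hat v/\hat y=2/r-2/H$ attains both $2/H$ and $-1/H$. The image therefore contains a crossing whose minimum height is at least twice the previous one.

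*Step 3: Iteration.* Take $\delta$ from (S1) with $\varepsilon=\bar y$. Begin with a crossing inside the ball of radius $\delta$, and with the memory on the cycle. All points of the successive crossings lie on trajectories from this ball, so their heights never exceed $\bar y$. The memory stays on the cycle, so Step 2 can be repeated indefinitely. The minimum height doubles each time, a contradiction. ∎

**Corollary 1.** *Fix $\tau\ge3$, $\lambda\in(0,1)$ and $\gamma\ge1$. Let $q^*$ be the least number of states that permits continuous switch-driven local stabilization of every plant with dwell time $\tau$ having a switching feasible set with factor $\lambda$ and ratio $\gamma$. Then*

$$\frac{\ln\gamma-25}{168\ln(1/\lambda)}<q^*\le2+\frac{\ln\gamma}{\ln(1/\lambda)}.$$

**Proof.** Combine Theorems 1 and 2. For $\gamma<2^{36}$, the left side is negative. ∎

**Remark 1.** The proof bounds the cycle length $p$. A memory that records the last $L$ modes visited has a cycle with $p=1$. When $H\ge8\lambda^{-14}$, continuous controllers with such a memory therefore fail for every $L$.

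**Remark 2.** Propagating paths that cross a region is a method from the theory of topological horseshoes (Kennedy and Yorke, 2001). Here the assumed stability itself forces the stretching, through Lemma 3.

## 5. Dwell-Time Cost of Differentiable Controllers

Standard fixed-horizon MPC has a positive definite quadratic cost and constraint sets that contain the origin in their interiors. Its law is linear near the origin, whereas (4) need not be differentiable there. This section shows that the difference is essential.

Fix an integer $T\ge2$. Put $\zeta=1/T$, $\theta=e^{-\zeta^2}$ and $\beta=\zeta^2(1+\zeta)$. Since $e^\zeta<1+\zeta+\zeta^2$, one can choose $\omega$ and then $\lambda$ so that

$$1<\omega<\theta^T(1+\beta T),\qquad\theta\le\lambda<1,\qquad\lambda^{2T+1}\omega>1.\tag{13}$$

For the state $(a,b,c)$ and a parameter $\epsilon>0$, define three modes by

$$(a,b,c)^+=\begin{cases}\theta\,(u,\ b+\epsilon a+\beta c,\ c),&m=1,\\ \lambda\,(-a,\ b,\ c),&m=2,\\ \lambda\,(0,\ 0,\ a+b+c),&m=3.\end{cases}\tag{14}$$

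**Lemma 4.** *There is $\epsilon>0$ with the following property. For every gain $K$ such that $A_1+B_1K$ has spectral radius at most one, the trajectory of mode 1 from $(0,0,1)$ under $u=Kx$ satisfies $|a_t|+|b_t+c_t|\ge\omega$ for some $t\in\mathbb Z_{[T,T+2]}$.*

**Proof.** Otherwise, take a sequence $\epsilon\to0$ and gains violating the claim. Put $\tilde a_t=\theta^{-t}a_t$, $\tilde b_t=\theta^{-t}b_t$ and $f_t=\epsilon\tilde a_t$. Then

$$\tilde b_{t+1}-\tilde b_t=\beta+f_t,\qquad f_0=0,\qquad f_T,f_{T+1},f_{T+2}\to0.$$

The increments of $(\tilde a_t,\tilde b_t)$ evolve under the upper-left $2\times2$ block of $\theta^{-1}(A_1+B_1K)$. Its eigenvalues have modulus at most $1/\theta$, so its trace $p$ and determinant $d$ remain bounded. The Cayley–Hamilton theorem gives

$$f_{t+2}=pf_{t+1}-df_t+\beta(p-d-1).$$

Taking $t=T$ shows that $p-d\to1$. Hence $f_t=f_1P_t+o(1)$ for $t\le T+1$, where $P_0=0$, $P_1=1$ and $P_{t+2}=pP_{t+1}-dP_t$. These finitely many $P_t$ remain bounded, and

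$$P_{t+2}-dP_{t+1}=P_{t+1}-dP_t+(p-d-1)P_{t+1}.$$

Thus $P_{T+1}-dP_T\to1$. Since $f_{T+1}-df_T\to0$, it follows that $f_1\to0$, and so $f_t\to0$ for all $t\le T$. Therefore $b_T+c_T\to\theta^T(1+\beta T)>\omega$, a contradiction. ∎

**Theorem 3.** *For any integer $T\ge2$, consider (14) with $\epsilon$ from Lemma 4 and sufficiently large constraint boxes.*

*(i) At dwell time two, the unit $\ell_1$ ball $\Xi$ is a switching feasible set. Hence the laws of Theorem 1 and Proposition 1 are exponentially stabilizing.*

*(ii) At dwell time $T$, no switch-driven controller with finitely many states and laws differentiable at the origin is locally stabilizing.*

**Proof.** (i) In mode 1, apply $u_0=-(b_0+\epsilon a_0+2\beta c_0)/\epsilon$ and zero inputs afterwards. Then

$$x_t=\theta^tc_0\,(0,\ \beta(t-2),\ 1),\qquad t\ge2.$$

For $y\ge0$, the inequality $v\le e^{v-1}$ gives

$$1+(1+\zeta)y=(1+\zeta)\Big(y+\frac1{1+\zeta}\Big)\le e^{\zeta}e^{y-\zeta/(1+\zeta)}\le e^{y+\zeta^2}.$$

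With $y=\zeta^2(t-2)$, this yields $\|x_t\|\le\theta|c_0|\le\lambda\|x_0\|$ for all $t\ge2$.

The matrix $A_1$ has eigenvalues $0,\theta,\theta$. Approximating a small Lyapunov ellipsoid gives a proper polytope $\mathcal T_1\subseteq\lambda\Xi$ that is contractive with $K_1=0$. The trajectories above enter $\mathcal T_1$ in a time bounded uniformly over $x_0\in\Xi$. Definition 1 therefore holds with $\Delta N_m=2$, large $N_1^{\min}$, and $\mathcal T_2=\mathcal T_3=\lambda\Xi$.

(ii) Suppose such a controller exists. By (S1), each $\kappa_{1,\ell}$ vanishes at the origin. Let $K$ be its derivative there. Mode 1 may persist forever, and a fixed point is unstable if its linearization has an eigenvalue outside the unit disk. Hence Lemma 4 applies to $K$.

Run mode 1 for the time $t$ given by that lemma. Run mode 2 for $T$ or $T+1$ steps, so that $a_t$ and $b_t+c_t$ have the same sign in the linearized trajectory. Then run mode 3 for $T$ steps. This maps the $c$-axis into itself, with derivative at zero of modulus at least $\lambda^{2T+1}\omega>1$.

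The durations depend on $\ell$, but the mode order $1,2,3$ does not. Follow a cycle of the induced memory map. The result is an admissible periodic signal whose scalar return map satisfies $\Phi(0)=0$ and $|\Phi'(0)|>1$. This contradicts (S1). ∎

## 6. Examples and Comparisons

• *Size of the counter:* For $\lambda=0.9$ and $\gamma=10$, Theorem 1 uses 23 counter values, regardless of the dimension, the number of modes and the dwell times. For the plant of Section 4 with $\lambda=0.99$ and $H=100$, Theorem 2 requires at least 18 switch-driven states, while the clock in (8) has two. The constants in (10) have not been optimized.

• *Comparison with Zhao et al. (2026):* Their dwell-time condition implies that constant gains stabilize the unconstrained system. For (14), it therefore fails at every common dwell time up to $T$, whatever the gains. Yet a switching feasible set with mode-wise terminal sets exists at dwell time two. Their set-based mechanism can thus reach dwell times shorter than that benchmark by an arbitrarily large factor.

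• *Comparison with Alves Lima et al. (2026):* Their memoryless law for arbitrary switching minimizes a norm of the next state. It can be made continuous by perturbing that norm to a strictly convex one and choosing the minimizer of least Euclidean norm. Theorem 2 shows that this continuous version fails at every dwell time $\tau\ge3$.

• *Scope of the lower bounds:* At dwell time $\tau+1$, the plant of Section 4 is stabilized by the constant gain $u=-z_1/(2G)$, as (7) shows when applied from the second step. The unbounded dwell-time loss is proved only for laws differentiable at the origin. Whether it also occurs for general continuous memoryless laws is left open. Memories that sample the plant state are outside Definition 2.

## 7. Conclusion

Given a polytopic switching feasible set with contractive terminal sets, either a clock or a finite switch counter ensures feasibility and exponential stability. For continuous switch-driven laws, dwell times of at least three and large $\gamma$, the worst-case number of memory states has order $1+\ln\gamma/\ln(1/\lambda)$. For laws differentiable at the origin, replacing the clock by any finite switch-driven memory can increase the required dwell time without bound.
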